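# The Effective Sample Size in Switched Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for switched linear system identification involve an effective number of data points, which depends on mixing coefficients that are unknown in practice. This paper determines how large this number can be guaranteed to be. We consider stationary switched ARX systems with autoregressive order $n_a$, bounded outputs, exogenous switchings and inputs, and i.i.d. noise whose density has bounded variation. Let $R$ be the ratio of the output bound to the noise level. We first bound the mixing coefficients of the data explicitly in terms of those of the exogenous signals. If these signals have memory $O(n_a)$ and the parameter vectors have norm at most $\Lambda\ge1$, then $n$ points are worth $n/(R\Lambda n_a^{3/2})$ independent ones, up to a logarithmic factor. For $R\ge120$, $n_a\ge2$ and $4\le\Lambda\le4\sqrt{n_a}$, we construct systems with few modes on which no error bound, whatever its form, can improve this order. Without the norm constraint, the loss can be exponential in the number of modes $C$, when the order grows in proportion. For $R\ge120$, Markov switchings and rapidly mixing exogenous signals, the logarithm of the worst-case mixing time is of order $\min\{C,n_a\}\log R+\sqrt{n_a\log R}$.

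*Keywords:* Switched systems, System identification, Mixing processes, Lower bounds.

## 1. Introduction

A switched linear system produces each output with one of several linear subsystems, chosen by a signal that is usually hidden [8]. Models of such systems are mostly estimated by heuristics, so useful guarantees must hold uniformly over the model class. They must also account for the dependence between the points of a single trajectory.

Massucci, Lauer and Gilson [9] obtained such guarantees with the independent block technique [19, 12], and used them to select the number of modes. Their bounds replace the sample size $n$ by $\mu=n/2a$, where the block length $a$ must make the mixing coefficient $\beta(a)$ small. The evaluation of $\beta(a)$ is the first open issue listed in [9]. It persists in the recent bounds of [11], where the block length for a switched system is set by hand.

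Several lines of work bear on this issue. Geometric mixing is classical for stable linear models [16, 13] and for random coefficient autoregressions [5], at a rate governed by the stability margin of the unknown system. Mixing coefficients can be estimated from data [10, 6], but a finite-sample guarantee then requires prior information on the dependence. Bounds without mixing coefficients have been proposed in [7]. This leaves two questions. Which block length can be guaranteed from simple prior information? And how much of the resulting loss could a better method avoid?

This paper answers both. We show that the bound on the output, already assumed in [9], forces a noisy switched system to forget its past at an explicit rate. Our main result is a matching lower bound: we construct systems that store a value for this long despite the noise, and on which *every* valid error bound suffers the corresponding loss. With regularization, the memory is of order $R\Lambda n_a^{3/2}$ in the parameter range given above. Without it, $3k+1$ modes of order $2k$ can store a value for about $k(R/5)^k$ steps, while the exogenous signals mix in $O(k^3)$ steps. The mild explicit dependence on $C$ in [9] can thus hide an exponential one in the block length.

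Some of the ingredients are classical. The passage from boundedness to exponential stability goes back to Perron [15], and Lemma 2 below is a form of the decay of inverses of band matrices [4]. Shifting the noise to bound mixing coefficients is in the spirit of [16]. One construction adapts the feedback coding scheme of Schalkwijk and Kailath [17], and another is related to inversion in the Wiener algebra [14].

*Paper Organization:* Section 2 presents the setting and recalls the bound of [9]. Section 3 gives the upper and lower bounds, and Section 4 discusses open issues. Proofs are in the appendices.

*Notation:* The total variation distance, with values in $[0,1]$, is $d_{TV}$. The letter $z$ denotes both a complex variable and the delay, $(zy)_t=y_{t-1}$. For a power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of its coefficient sequence. The letter $c$ denotes positive universal constants that may change from line to line, and $\lesssim$, $\asymp$ hide only universal constants.

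## 2. Preliminaries

We describe the systems in Sect. 2.1 and the error bound under study in Sect. 2.2.

### 2.1. Switched linear systems

Consider the system
$$y_t=\boldsymbol w_{r_t}^T\boldsymbol x_t+e_t,\qquad \boldsymbol x_t=[-y_{t-1},\dots,-y_{t-n_a},u_{t-1},\dots,u_{t-n_b}]^T,\tag{1}$$
with $n_a\ge1$ and mode $r_t\in\{1,\dots,C\}$. The first $n_a$ entries of $\boldsymbol w_j$ are written $\theta_{j,1},\dots,\theta_{j,n_a}$. Modes of probability zero are discarded. The data are $Z_t=(\boldsymbol x_t,y_t)$, and the exogenous signals are gathered in $V_t=(r_t,u_{t-1},\dots,u_{t-n_b})$.

**Assumption 1.** *For some $M,\sigma>0$:*

1. *$(V_t,e_t,y_t)_{t\in\mathbb Z}$ is stationary and $|y_t|\le M$ almost surely.*
2. *Each $e_t$ is independent of the $\sigma$-algebra generated by the whole sequence $V$ and by $(e_s,y_s)_{s<t}$.*
3. *$d_{TV}(e_t+x,e_t)\le|x|/(2\sigma)$ for all $x\in\mathbb R$.*

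The third condition holds for uniform noise on $[-\sigma,\sigma]$, and for any density of total variation at most $1/\sigma$. Some such condition is needed, since autoregressions with discrete noise can fail to mix [1]. We set
$$R=M/\sigma.$$

### 2.2. Error bounds under mixing

For a stationary sequence, the $\beta$-mixing coefficient at lag $a$ is the total variation distance between the joint law of its past up to time $0$ and its future from time $a$, and the product of their laws [3]. We write $\beta(a)$ for the coefficient of $Z$ and $\beta_V(a)$ for that of $V$. The corresponding *mixing times* are
$$T_Z=\sum_{a\ge1}\beta(a),\qquad T_V=\sum_{a\ge1}\beta_V(a).$$

A model $\boldsymbol f=(f_j)_j$ consists of linear submodels. Its loss is $\min_j|y-\overline{f_j}(\boldsymbol x)|^p$, where $p\in\{1,2\}$ and the bar denotes clipping to $[-M,M]$. The risk $L(\boldsymbol f)$ is the expected loss, and $\hat L(\boldsymbol f)$ is the average loss over $Z_1,\dots,Z_n$. Let $\mathcal F$ be the class of models with $C$ submodels whose vector of Euclidean parameter norms has $\ell_q$-norm at most $\Lambda$.

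**Theorem 1** (Theorem 3 in [9]). *Let the data be stationary and $\beta$-mixing, with $|y_t|\le M$. Let $n=2\mu a$ and $\delta'=\delta-4(\mu-1)\beta(a)>0$. With probability at least $1-\delta$, for all $\boldsymbol f\in\mathcal F$,*
$$L(\boldsymbol f)\le\hat L(\boldsymbol f)+2p(2M)^{p-1}\alpha(C,q)\frac{\Lambda\sqrt{\sum_{i=1}^\mu\|\boldsymbol x_{2a(i-1)+1}\|_2^2}}{\mu}+3(2M)^p\sqrt{\frac{\log(4/\delta')}{2\mu}},\tag{2}$$
*where $\alpha(C,q)$ is explicit and grows at most linearly with $C$.*

Our subject is the effective sample size $\mu$. It also sets the weight of the penalty in the model selection criterion of [9].

## 3. The effective sample size of switched systems

Section 3.1 gives a guaranteed value of $\mu$, and Sect. 3.2 shows that it cannot be substantially improved. Section 3.3 determines the worst-case mixing time without regularization.

### 3.1. A computable block length

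Let $\Gamma>0$ be any upper bound on $\max_j\sum_{l=1}^{n_a}l\,|\theta_{j,l}|$, and define
$$\tau=\lceil2R\Gamma\rceil+n_a.$$

**Theorem 2.** *Under Assumption 1, for all integers $b,k\ge1$,*
$$\beta(b+k\tau)\le\beta_V(b)+\tau^32^{-k}.\tag{3}$$
*In addition, if the autoregressive parameters of each submodel of a fixed model $\boldsymbol f$ have $\ell_1$-norm at most $\omega$, then*
$$\mathbb E\big(L(\boldsymbol f)-\hat L(\boldsymbol f)\big)^2\le\frac{4(2M)^{2p}}{n}\Big(T_V+\tau\big(4+\log_2(1+\omega)\big)\Big).\tag{4}$$

*Proof of Theorem 2.* See Appendix B.

The constant $\Gamma$ can be chosen without knowing the parameters.

**Proposition 1.** *Under Assumption 1, the following values are admissible:*

1. *$\Gamma=\Lambda n_a^{3/2}$, if $\|\boldsymbol w_j\|_2\le\Lambda$ for all $j$, in particular if the system belongs to $\mathcal F$;*
2. *$\Gamma=n_aR^{n_a}$, in all cases;*
3. *$\Gamma=n_a^2R^{C-1}\exp(4\sqrt{n_a\log R})$, if $(r_t)$ is a Markov chain. If $(r_t)$ is i.i.d., the factor $R^{C-1}$ can be dropped.*

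*Proof of Proposition 1.* See Appendix C.

To use these results, choose $b$ with $\beta_V(b)\le\delta/(8n)$. Then any block length
$$a\ge b+\tau\lceil\log_2(8n\tau^3/\delta)\rceil$$
gives $\delta'\ge\delta/2$ in Theorem 1. For a system in $\mathcal F$ with $\Lambda\ge1$ and $b=O(n_a)$, the effective sample size is therefore
$$\mu\approx\frac{n}{R\Lambda n_a^{3/2}},\tag{5}$$
up to a logarithmic factor.

### 3.2. Lower bounds

We now show that the loss in (5) does not come from the block technique. It is enough to consider the null model $\boldsymbol 0$, which lies in $\mathcal F$ for all $C$, $q$ and $\Lambda$ and must be covered by any uniform bound.

**Theorem 3.** *Let $R\ge120$, $p\in\{1,2\}$, $n_b=1$, and let the noise be uniform on $[-\sigma,\sigma]$. Consider either of the following settings.*

**(a) Regularized systems.** *Let $n_a\ge2$, $4\le\Lambda\le4\sqrt{n_a}$ and*
$$T=R\Lambda n_a^{3/2}.$$
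*We require $\|\boldsymbol w_j\|_2\le\Lambda$ for all $j$, $\beta_V(3n_a)=0$ and $C\le2+\log_2n_a$. If $R\ge15\Lambda\sqrt{n_a}$, we require $C=2$.*

**(b) Unregularized systems.** *Let $k\ge1$, $n_a=2k$, $C=3k+1$ and*
$$T=k\,(R/5)^k.$$
*We require that $(r_t)$ be a Markov chain and that $\beta_V(b)\le2^{-\lfloor b/(14k^3)\rfloor}$ for all $b$.*

*In each setting and for every $n\ge1$, there are two processes $\mathbb P_+$ and $\mathbb P_-$ that satisfy Assumption 1 and these requirements, with $\tau+T_V\lesssim T$. They have the same parameter vectors and the same switching law. The laws of their samples $(Z_1,\dots,Z_n)$ are at total variation distance at most $1/4$, and their risks satisfy*
$$L_+(\boldsymbol 0)-L_-(\boldsymbol 0)\ge\Delta:=cM^p\min\big\{1,\sqrt{T/n}\big\}.$$

*Proof of Theorem 3.* See Appendix D.

**Corollary 1.** *In both settings of Theorem 3:*

1. *Let $U$ be any function of the sample such that $\mathbb P_+\{L_+(\boldsymbol 0)\le U\}\ge1-\delta$. Then $\mathbb P_-\{U\ge L_-(\boldsymbol 0)+\Delta\}\ge3/4-\delta$.*
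2. *Under one of the two processes, $L(\boldsymbol 0)-\hat L(\boldsymbol 0)\ge\Delta/11$ with probability at least $c$.*

*Proof.* The event $\{U\ge L_+(\boldsymbol 0)\}$ has $\mathbb P_-$-probability at least $1-\delta-1/4$, which gives the first claim.

For the second, let $D=L(\boldsymbol 0)-\hat L(\boldsymbol 0)$ under each process. The two sample laws share a mass of at least $3/4$, so $\mathbb E_+|D|+\mathbb E_-|D|\ge3\Delta/4$. Since $D$ is centered, one of the processes has $\mathbb E\max(D,0)\ge3\Delta/16$. By (4) and $|D|\le M^p$, we have $\mathbb ED^2\lesssim\Delta^2$. The Paley–Zygmund inequality concludes. ∎

The first claim says that a bound valid for both processes must overestimate the risk of one of them by $\Delta$, even if the true parameter vectors are known. The second shows that a confidence term of order $M^p/\sqrt\mu$, like the last one in (2), can hold with high confidence only if $\mu\lesssim\max\{1,n/T\}$. For a model class with fixed $(C,q)$ and radius at most $n_a^{-1/2}$, the whole confidence term in (2) is of this order on our systems. Hence (5) is optimal up to its logarithmic factor. For the null model and $n\ge T$, (4) is optimal up to a constant.

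**Example 1.** The mechanism behind (b) is already visible for $k=3$ and $R=500$. To store a value $g$, the system emits
$$y_1=g+e_1,\qquad y_2=g-100e_1+e_2,\qquad y_3=g-100e_2+e_3.$$
Each output reports an amplified version of the preceding noise, which is a linear function of $g$ and of past outputs. The average of the three outputs with weights $10^4$, $10^2$ and $1$ equals $g+e_3/10101$. The system can thus copy the value from one triple to the next, and shrinking it by a factor $1-10^{-6}$ per copy keeps all outputs bounded. The resulting system has ten modes and order six. A record of $300\,000$ points, the size used in the experiments of [9], contains on average less than one renewal of the stored value.

### 3.3. The mixing time without regularization

Theorem 3(b) accounts for the factor of Proposition 1 that is exponential in $C$. The factor that is exponential in $\sqrt{n_a}$ is also necessary for the mixing time.

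Let $T^*(C,n_a,R)$ be the supremum of $T_Z$ over the systems that satisfy Assumption 1, have Markov switchings among at most $C$ modes, and have $T_V\le4n_a^3$. The last condition excludes slow mixing inherited from the exogenous signals.

**Theorem 4.** *Let $R\ge120$ and $n_a\ge1$. There is a system with one mode and no input that satisfies Assumption 1 and, for some $\lambda\in(0,1)$,*
$$\beta(a)\ge\frac{\lambda^{2a}}{12}\quad\text{for all }a\ge1,\qquad\frac1{1-\lambda}\ge\max\Big\{R,\ \exp\big(c\sqrt{n_a\log R}\big)\Big\}.\tag{6}$$
*Moreover, for all $C\ge1$,*
$$\log T^*(C,n_a,R)\asymp\min\{C,n_a\}\log R+\sqrt{n_a\log R}.\tag{7}$$
*If only i.i.d. switchings are allowed, the right-hand side becomes $\log R+\sqrt{n_a\log R}$, whatever $C$.*

*Proof of Theorem 4.* See Appendix E.

The lower bound (6) limits the block technique only. Its system has the form $y_t=\sum_lh_le_{t-l}$ with $\sum_l|h_l|\le R$. Changing $e_s$ changes $n\hat L(\boldsymbol 0)$ by at most $d_s=2\sigma pM^{p-1}\sum_{t=1}^n|h_{t-s}|$, and $\sum_sd_s^2\le4p^2M^{2p}n$. The variance of $\hat L(\boldsymbol 0)$ is therefore at most $4M^{2p}/n$, despite the slow mixing. The systems of Theorem 3 differ in that they use switching to overwrite their slow state.

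## 4. Conclusion

Under Assumption 1, the output bound of a switched system controls how fast it forgets. This makes the error bound of [9] computable from the noise level and the mixing rate of the exogenous signals. It also gives regularization a second role: a bound on the true parameter norms limits the memory to order $R\Lambda n_a^{3/2}$, whereas the memory can otherwise be exponential in $\min\{C,n_a\}$. In the settings of Theorem 3, no bound on the stationary risk can avoid the corresponding loss.

Several questions remain open. The constants in (7) are not determined, and a logarithmic factor separates the guaranteed block length from the lower bound. We do not know whether the longest memory and a large Rademacher term in (2) can be attained together. Finally, our lower bounds concern guarantees on the risk, and the excess risk of a particular estimator may decrease faster.

## Appendix A. Basic results from the literature

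We use the following standard facts; see [2, 3, 18] for the probabilistic ones.

- *Covariance inequality.* Two variables with values in $[0,B]$ and $\beta$-coefficient $\beta$ have covariance at most $B^2\beta$ in absolute value.
- *Pinsker's inequality.* $d_{TV}\le\sqrt{\mathrm{KL}/2}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence.
- *Paley–Zygmund inequality.* For $X\ge0$, $\mathbb P\{X\ge\mathbb EX/2\}\ge(\mathbb EX)^2/(4\mathbb EX^2)$.
- *Bounded differences.* A function of independent variables that changes by at most $d_s$ with its $s$-th argument has variance at most $\frac14\sum_sd_s^2$.
- *Harnack's inequality.* A nonnegative harmonic function $\psi$ on the unit disc satisfies $\psi(z)\le\psi(0)(1+|z|)/(1-|z|)$.

## Appendix B. Proof of Theorem 2

For a scalar sequence $v$, let $(\mathcal Av)_t=v_t+\sum_l\theta_{r_t,l}v_{t-l}$. By (1), $(\mathcal Ay)_t$ is the sum of $e_t$ and a function of $V_t$. Let $h_{t,s}$ be the impulse response, so that
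$$v_t=\sum_{s\le t}h_{t,s}(\mathcal Av)_s$$
whenever $v$ vanishes before some time. Then $h_{t,t}=1$, and $h_{t,s}$ depends only on $r_{s+1},\dots,r_t$.

**Lemma 1.** *Almost surely, $\sum_{s\le t}|h_{t,s}|\le R$ for all $t$.*

*Proof.* The support of the noise has diameter at least $2\sigma$. Otherwise, a shift by some $x<2\sigma$ would give a total variation distance of $1$.

Fix $t_0<t$ and condition on $V$ and $(y_s)_{s\le t_0}$. Then $y_t$ equals a constant plus $\sum_{t_0<s\le t}h_{t,s}e_s$, with independent $e_s$. Its support has diameter at least $2\sigma\sum_{t_0<s\le t}|h_{t,s}|$ and at most $2M$. Let $t_0\to-\infty$. ∎

**Lemma 2.** *Let $\tau_0=\lceil2R\Gamma\rceil$. Every sequence $v$ satisfies*
$$v_t=\sum_{t-\tau_0<s\le t}h'_{t,s}(\mathcal Av)_s+\sum_{t-\tau<s<t}h''_{t,s}v_s,\qquad\sum_s|h''_{t,s}|\le\frac12,$$
*where the coefficients depend only on $r_{t-\tau_0+1},\dots,r_t$.*

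*Proof.* For $s\le t$, let $\phi_s=\max\{0,1-(t-s)/\tau_0\}$. The sequence $\phi v$ vanishes up to time $t-\tau_0$, and $\phi_t=1$. Hence
$$v_t=\sum_{t-\tau_0<s\le t}h_{t,s}\Big[\phi_s(\mathcal Av)_s+\sum_l\theta_{r_s,l}(\phi_{s-l}-\phi_s)v_{s-l}\Big].$$
Since $|\phi_{s-l}-\phi_s|\le l/\tau_0$, Lemma 1 bounds the total weight of the terms $v_{s-l}$ by $R\Gamma/\tau_0\le1/2$. ∎

Apply Lemma 2 to $y$ repeatedly, starting from the approximation $y^{(0)}=0$. For each $k\ge0$, this gives a function $y_t^{(k)}$ of $(V_s,e_s)_{t-k\tau<s\le t}$ with
$$|y_t-y_t^{(k)}|\le M2^{-k}.\tag{B.1}$$
In particular, $(Z_t)_{t\le0}$ is almost surely a function of $(V_s,e_s)_{s\le0}$. The noise is i.i.d. and independent of $V$. So, for $b\ge1$, the $\beta$-coefficient between $(Z_t)_{t\le0}$ and $(V_s,e_s)_{s\ge b}$ is at most $\beta_V(b)$.

**Proof of (3).** Let $\tilde y$ vanish before time $b$ and follow (1) from time $b$ on, with the same $V$ and $e$. Let $\tilde Z$ be the corresponding data, and set $v=y-\tilde y$. For $t\ge b$, we have $(\mathcal Av)_t=0$ and
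$$v_t=-\sum_{b\le s\le t}h_{t,s}\sum_{l>s-b}\theta_{r_s,l}\,y_{s-l}.$$
Thus $|v_t|\le\max\{1,R\Gamma\}M\le\tau M/2$ for all $t$. By Lemma 2 and induction on $i\ge0$,
$$|v_t|\le2^{-i}\tau M/2\qquad\text{for }t\ge b-n_a+i\tau.$$

Let $t_1=b+(k-1)\tau$, and let $v'$ equal $v$ from time $t_1$ on and vanish before. The sequence $\mathcal Av'$ vanishes outside $[t_1,t_1+n_a)$. On this interval, it equals $-\sum_{l>s-t_1}\theta_{r_s,l}v_{s-l}$. Therefore
$$\sum_s|(\mathcal Av')_s|\le n_a\Gamma\tau M2^{-k}.$$

The sequence $\tilde y+v'$ is obtained from $\tilde y$ by replacing the noise $e$ with $e+\mathcal Av'$, and it coincides with $y$ from time $t_1$ on. Conditionally on $V$ and $(e_s,y_s)_{s<b}$, this shift is deterministic. By Assumption 1, the conditional laws of $(Z_t)_{t\ge t_1+n_a}$ and $(\tilde Z_t)_{t\ge t_1+n_a}$ are then within
$$\varepsilon=n_a\Gamma\tau M2^{-k}/(2\sigma)\le\tau^32^{-k}/4$$
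in total variation.

Replacing the future of $Z$ by that of $\tilde Z$ thus changes both the joint law with $(Z_t)_{t\le0}$ and the product law by at most $\varepsilon$. The future of $\tilde Z$ is a function of $(V_s,e_s)_{s\ge b}$, so $\beta(t_1+n_a)\le\beta_V(b)+2\varepsilon$. Since $t_1+n_a\le b+k\tau$, this proves (3).

**Proof of (4).** Let $B=(2M)^p$, and let $\ell_t\in[0,B]$ be the loss at time $t$. For $t\ge2\tau$, put $k=\lfloor t/(2\tau)\rfloor-1$ and replace the outputs in $\ell_t$ by the clipped versions of their approximations (B.1). This changes $\ell_t$ by at most $B\min\{1,(1+\omega)2^{-k}\}$, and the result depends only on $(V_s,e_s)_{s\ge t/2}$. Hence
$$|\mathrm{Cov}(\ell_0,\ell_t)|\le B^2\big(\beta_V(\lceil t/2\rceil)+\min\{1,(1+\omega)2^{-k}\}\big).$$
For $t<2\tau$, we use the bound $B^2$. Since $\sum_{k\ge0}\min\{1,x2^{-k}\}\le3+\log_2x$ for $x\ge1$,
$$\sum_{t\ge0}|\mathrm{Cov}(\ell_0,\ell_t)|\le2B^2\big(T_V+\tau(4+\log_2(1+\omega))\big).$$
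Multiplying by $2/n$ gives (4). ∎

The same summation applied to (3), with $b=\lceil a/2\rceil$ and $k=\lfloor a/(2\tau)\rfloor$, gives
$$T_Z\le2T_V+2\tau(4+3\log_2\tau).\tag{B.2}$$

## Appendix C. Proof of Proposition 1

The first claim follows from the Cauchy–Schwarz inequality.

For the second, restrict $\mathcal A$ to $n_a+1$ consecutive times ending in mode $j$. By Lemma 1, the inverse of this matrix is $I+E$, where $E$ is strictly lower triangular with absolute row sums at most $R-1$. The matrix itself is $\sum_{l=0}^{n_a}(-E)^l$. Its last row gives
$$1+\sum_l|\theta_{j,l}|\le\sum_{l=0}^{n_a}(R-1)^l\le R^{n_a}.$$

For the third, note that each mode $j$ is recurrent. It therefore lies on a cycle of length $P\le C$ with positive transition probabilities, and $P=1$ in the i.i.d. case. By the second claim, we may assume $P\le n_a$. Any number of repetitions of the cycle has positive probability, so the bound of Lemma 1 holds for the periodic switching sequence.

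Group the times by periods. Then $\mathcal A$ becomes a $P\times P$ matrix polynomial $\mathbf A(z)$ of degree at most $\lceil n_a/P\rceil\le2n_a/P$, with $\det\mathbf A(0)=1$. Each $\theta_{j,l}$ is a coefficient of one of its entries. The inverse series $\mathbf H(z)$ converges on the unit disc, where its absolute row sums are at most $R$. So $0<|\det\mathbf H|\le R^P$, and the cofactors of $\mathbf H$ are bounded by $R^{P-1}$.

Apply Harnack's inequality to $P\log R-\log|\det\mathbf H|$. On the circle $|z|=\exp(-x)$, it gives $|\det\mathbf H|^{-1}\le\exp(2P\log R/x)$. Cramer's rule and Cauchy's estimate then yield
$$|\theta_{j,l}|\le R^{P-1}\inf_{x>0}\exp\Big(\frac{2P\log R}{x}+\frac{2n_ax}{P}\Big)=R^{P-1}\exp\big(4\sqrt{n_a\log R}\big).\qquad∎$$

## Appendix D. Proof of Theorem 3

### D.1. Reduction to the storage of a bit

Both systems follow a stationary random schedule, which determines the modes and contains occasional *reloads*. Each reload carries a bit. Under $\mathbb P_\pm$, the bits are i.i.d., independent of the schedule and the noise, and equal to $1$ with probability $1/2\pm\eta$.

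Let $\xi_t$ be the bit of the latest reload. We will ensure that
$$y_t=\frac M2\,\xi_t\lambda^{K_t}+v_t,\qquad\mathbb E\lambda^{K_t}\ge\frac45,\qquad|v_t|\le\frac M2.\tag{D.1}$$
Here $\lambda\in(0,1)$, the integer $K_t\ge0$ depends only on the schedule, and $v_t$ is a linear form in the noise whose coefficients depend only on the schedule. The bound on $v_t$ holds for all noise values in $[-\sigma,\sigma]$. In both constructions, $y_t$ is determined by the signals since the latest reload, so Assumption 1 holds.

The coefficients of $v_t$ have $\ell_1$-norm at most $R/2$. Since the noise is uniform, $\mathbb Ev_t=0$ and $\mathbb Ev_t^2\le M^2/12$. By Jensen's inequality,
$$\mathbb E\big[|y_t|^p\mid\xi_t=1\big]-\mathbb E\big[|y_t|^p\mid\xi_t=0\big]\ge\big((2/5)^p-12^{-p/2}\big)M^p\ge M^p/14.$$
These conditional expectations do not depend on the bias of the bits. Hence $L_+(\boldsymbol 0)-L_-(\boldsymbol 0)\ge\eta M^p/7$.

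Given the schedule and the noise, the sample depends only on the bit in force at time $1-n_a$ and on the bits of later reloads up to time $n$. Let $\bar m\ge1$ be the expected number of these bits. For $\eta\le1/4$, each contributes at most $16\eta^2$ to the Kullback–Leibler divergence. With $\eta=1/(12\sqrt{\bar m})$, Pinsker's inequality gives $d_{TV}\le1/4$, and
$$L_+(\boldsymbol 0)-L_-(\boldsymbol 0)\ge M^p/(84\sqrt{\bar m}).$$

It remains to construct, in each setting, a system that satisfies (D.1), the stated requirements, and $\bar m\lesssim1+n/T$.

### D.2. Regularized systems

**Submodels.** Set
$$N=\lfloor n_a/2\rfloor,\qquad\nu=2^{-1/N},\qquad\epsilon=1-\nu,\qquad\gamma_*=\frac{\Lambda}{4\sqrt{n_a}},\qquad\rho=\frac R{60}\ge2.$$
Then $1/(2N)\le\epsilon\le\min\{1/2,(\log2)/N\}$ and $\epsilon<n_a^{-1/2}\le\gamma_*\le1$. Define $\lambda$ by
$$1-\lambda=\frac{\epsilon^2}{\rho\gamma_*}\le\frac\epsilon2,$$
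so that $0\le\lambda-\nu\le\epsilon$. The polynomial $S(z)=\sum_{l<N}(\nu z)^l$ satisfies
$$(1-\nu z)S=1-z^N/2,\qquad\|S\|_1=\frac1{2\epsilon},\qquad\|(1-\lambda z)S\|_1\le\frac32+\epsilon\|S\|_1=2.\tag{D.2}$$

Let $\gamma_j=\min\{\rho^j\epsilon,\gamma_*\}$, and let $J\ge1$ be the first index with $\gamma_J=\gamma_*$. There are $C=J+1$ modes. Mode $0$ is $y_t=u_{t-1}+e_t$. For $1\le j\le J$, mode $j$ is $(A_jy)_t=e_t$, where
$$A_j(z)=\big(1-(1-\gamma_j)z\big)(1-\lambda z)S(z)^2$$
has degree at most $2N\le n_a$.

Since $(1-(1-\gamma_j)z)S=1-z^N/2+(\gamma_j-\epsilon)zS$, Young's convolution inequality and (D.2) give
$$\|A_j\|_2\le2\big(\sqrt5/2+\gamma_*\sqrt N\big)\le\sqrt5+\Lambda/\sqrt8\le\Lambda.$$
Moreover, $\gamma_*/\epsilon\le\Lambda\sqrt{n_a}/4\le n_a$. Hence $C\le2+\log_2n_a$, and $C=2$ if $R\ge15\Lambda\sqrt{n_a}$.

**Schedule.** A reload occurs at each time independently with probability $\pi=4(1-\lambda)\le1$. Let $K_t\ge0$ be the time elapsed since the latest one. Each reload restarts the following program.

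1. Mode $0$ is active for $2N$ steps, with $u_{t-1}=\frac M2\xi_t\lambda^{K_t}$. The input is zero at all other times.
2. For $j=1,\dots,J-1$ in turn, mode $j$ is active for $\lceil\log(2\rho)/\gamma_j\rceil$ steps.
3. Mode $J$ is active until the next reload.

Since $J-1\le\log_2(2N)\le N$, mode $J$ starts after
$$m\le2N+N+\frac{\log(2\rho)}{(\rho-1)\epsilon}\le6N$$
steps. So $V_t$ depends only on the reloads and bits of the last $m$ times, and $\beta_V(3n_a)=0$. With Proposition 1, this gives $\tau+T_V\lesssim T$.

The variable $K_t$ is geometric, so $\mathbb E\lambda^{K_t}\ge\pi/(\pi+1-\lambda)=4/5$. Finally, $\pi\asymp1/T$, and thus $\bar m\le1+\pi(n+n_a)\lesssim1+n/T$.

**Effect of the noise.** Place the latest reload at time $0$. All the $A_j$ annihilate the sequence $\lambda^t$. The decomposition in (D.1) therefore holds with $v_t=e_t$ for $0\le t<2N$ and $(A_{r_t}v)_t=e_t$ afterwards. Put $v_t=0$ for $t<0$, and define
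$$Q=S^2v,\qquad W=(1-\lambda z)Q.$$
For $t<2N$, (D.2) gives $|W_t|\le\sigma/\epsilon$ and $|W_t-\lambda W_{t-1}|\le4\sigma$. In mode $j\ge1$,
$$W_t=(1-\gamma_j)W_{t-1}+e_t.\tag{D.3}$$
This recursion preserves any bound on $|W|$ that is at least $\sigma/\gamma_j$. In particular, $|W_t|\le\sigma/\epsilon$ for all $t$.

We claim that $|W|\le2\sigma/\gamma_{j-1}$ just before mode $j$ starts, and hence throughout that mode. This holds for $j=1$, since $\gamma_0=\epsilon$. If it holds for some $j<J$, then by the end of mode $j$ the initial value has been damped by a factor of at least $2\rho$. At that time,
$$|W|\le\frac{\sigma}{\rho\gamma_{j-1}}+\frac\sigma{\gamma_j}=\frac{2\sigma}{\gamma_j},$$
which proves the claim. Since $0\le1-\lambda\le\gamma_j\le\rho\gamma_{j-1}$, it follows from (D.3) that
$$|W_t-\lambda W_{t-1}|\le(2\rho+1)\sigma\qquad\text{for all }t.$$

For $t\ge m$, (D.3) also gives $|W_t|\le(1-\gamma_*)^{t-m+1}\sigma/\epsilon+\sigma/\gamma_*$. Summing in $Q_t=\sum_{s\le t}\lambda^{t-s}W_s$ yields
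$$\epsilon^2|Q_t|\le\sigma\Big(\epsilon m+\frac\epsilon{\gamma_*}+\frac{\epsilon^2}{\gamma_*(1-\lambda)}\Big)\le(6+\rho)\sigma.$$

To return to $v$, use the identity
$$(1-z^N/2)^2v=(1-\nu z)^2Q=(1-\lambda z)W+2(\lambda-\nu)zW+(\lambda-\nu)^2z^2Q.$$
Its right-hand side is bounded by $(3\rho+9)\sigma$, and $\|(1-z^N/2)^{-2}\|_1=4$. Hence
$$|v_t|\le(12\rho+36)\sigma\le30\rho\sigma=M/2,$$
which completes the proof of (a).

### D.3. Unregularized systems

**Submodels.** Set $\rho=R/5\ge24$, $\lambda=1-\rho^{-k}$ and $\pi=9\rho^{-k}<1/2$. We say that the system *writes* a value $g$ when it produces $k$ consecutive outputs, indexed locally, by
$$y_i=g-\sum_{l<i}\rho^{i-l}(y_l-g)+e_i,\qquad i=1,\dots,k.\tag{D.4}$$
This is equivalent to $e_i=\sum_{l\le i}\rho^{i-l}(y_l-g)$. It implies $y_1=g+e_1$ and $y_i=g-\rho e_{i-1}+e_i$ for $i\ge2$. With $G=\sum_{l=0}^{k-1}\rho^l\in[\rho^{k-1},2\rho^{k-1}]$, the value read back from these outputs is
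$$\hat g=\frac1G\sum_{l=1}^k\rho^{k-l}y_l=g+\frac{e_k}G.\tag{D.5}$$

**Schedule.** Time is divided into frames with i.i.d. types. Below, $\hat g$ is the value read from the last $k$ outputs of the preceding frame.

1. With probability $\pi$, the frame is a reload. It writes $g=u_{t-1}$, where the input equals $M/2$ times the new bit throughout the frame. The input is zero in all other frames.
2. With probability $1/2-\pi$, the frame writes $g=\lambda\hat g$.
3. With probability $1/2$, the frame first emits one output $\lambda\hat g+e_t$ and then writes $g=\lambda\hat g$.

Each step of each type is an equation of the form (1) with lags at most $2k$. These steps are the $3k+1$ modes, whose parameter vectors need not all be distinct. They form a Markov chain, which we take to be stationary. The autoregressive coefficients in (D.4) have $\ell_1$-norm at most $2G$. So $\Gamma=8k\rho^{k-1}$ is admissible, and $\tau\lesssim T$.

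**Effect of the noise.** Let $K_t$ be the number of frames of types 2 and 3 since the latest reload, including the current frame. By (D.5), the current value of $g$ differs from $\frac M2\xi_t\lambda^{K_t}$ by at most $\sigma/(G(1-\lambda))\le\rho\sigma$. Thus
$$|v_t|\le(2\rho+1)\sigma\le M/2.$$
The frames preceding the current one have i.i.d. types, so $\mathbb E\lambda^{K_t}\ge\lambda\pi/(\pi+1-\lambda)=0.9\lambda\ge4/5$. This proves (D.1). Reloads start at rate $\pi/(k+1/2)$, so $\bar m\le1+\pi(n+2k)/k\le2+9n/T$.

**Mixing of the exogenous signals.** The sequence $V$ is a finite Markov chain, and each frame has length $k$ or $k+1$ with equal probabilities. Run two independent copies from arbitrary states. The difference between the end times of their $i$-th frames is a lazy simple random walk started at some $x$ with $|x|\le k$. Once it hits zero, we give both copies the same subsequent frames and bits.

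By the reflection principle, the walk avoids zero for $i$ steps with probability at most
$$2k\binom{2i}{i}4^{-i}\le\frac{2k}{\sqrt{3i}},$$
which is below $1/2$ for $i=6k^2$. The copies therefore agree after $k+6k^2(k+1)+1\le14k^3$ time steps with probability at least $1/2$. Iterating gives $\beta_V(b)\le2^{-\lfloor b/(14k^3)\rfloor}$, and $T_V\le28k^3\lesssim T$. ∎

## Appendix E. Proof of Theorem 4

**A slow pole implies slow mixing.** Suppose that $A(z)=(1-\lambda z)B(z)$ is a polynomial of degree at most $n_a$, with $A(0)=1$, $0<\lambda<1$ and $\|1/A\|_1\le R$. With uniform noise on $[-\sigma,\sigma]$, the process $y=(1/A)e$ satisfies Assumption 1.

The variable $\zeta_t=(By)_t$ is a function of $Z_t$ and obeys $\zeta_t=\lambda\zeta_{t-1}+e_t$. The uniform law has a negative fourth cumulant, so $\mathbb E\zeta_0^4\le3(\mathbb E\zeta_0^2)^2$. Apply the Cauchy–Schwarz inequality with respect to the absolute difference between the joint and product laws of $(\zeta_0,\zeta_a)$. This gives
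$$\lambda^a\,\mathbb E\zeta_0^2=\mathrm{Cov}(\zeta_0,\zeta_a)\le\sqrt{2\beta(a)}\sqrt{2\mathbb E\zeta_0^4},$$
and hence $\beta(a)\ge\lambda^{2a}/12$.

**Construction of the pole.** Let $\kappa=\frac12\log(R/95)$ and $\kappa'=4+2\kappa$. Both are $\asymp\log R$ for $R\ge120$. The choice $B=1$, $\lambda=1-1/R$ is always available, and it proves (6) when $n_a<4\kappa'$. Assume now that $n_a\ge4\kappa'$, and define
$$F(z)=(1-z)^4\exp\Big(-\frac{2\kappa z}{1-z}\Big)=\sum_lF_lz^l.$$
The exponential factor has modulus at most $\exp(\kappa)$ on the unit disc, and $F''$ is this factor times $12(1-z)^2+12\kappa(1-z)+4\kappa^2$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\sum_{l\ge1}l|F_l|\le\kappa'+1.29\,\|F''\|_2\le\kappa'+(38+22\kappa+6\kappa^2)\exp(\kappa)\le42\exp(2\kappa).\tag{E.1}$$

Put $x=2\sqrt{\kappa'/n_a}\le1$ and $\Phi(z)=F(\exp(-2x)z)$. Let $B$ be the Taylor polynomial of $1/\Phi$ of degree $n_a-1$. The series $1/F$ has nonnegative coefficients, and $1/F(\exp(-x))\le\exp(\kappa'/x)$. Therefore
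$$\|1/\Phi-B\|_1\le\exp(-xn_a+\kappa'/x)\le\exp(-3\kappa').$$
Since $\|\Phi\|_1\le43\exp(2\kappa)$ by (E.1), we obtain $B\Phi=1-E$ with $\|E\|_1\le1/10$.

Choose $\lambda=1-\Phi(1)\in(0,1)$, and write $\Phi=\Phi(1)+(1-z)\Psi$. By (E.1), $\|\Psi\|_1\le42\exp(2\kappa)$. Using $\|(1-z)/(1-\lambda z)\|_1=2$, we get
$$\Big\|\frac1A\Big\|_1=\Big\|\frac{\Phi}{(1-\lambda z)(1-E)}\Big\|_1\le\frac{10}9\big(1+84\exp(2\kappa)\big)\le95\exp(2\kappa)=R.$$
Finally, $\exp(2x)-1\le7x$ for $x\le1$, so
$$1-\lambda\le\exp\big(-2\kappa/(7x)\big)\le\exp\big(-c\sqrt{n_a\log R}\big).$$
The better of this construction and the choice $B=1$ proves (6).

**Proof of (7).** The upper bounds, for Markov and for i.i.d. switchings, follow from (B.2) and Proposition 1.

For the lower bounds, summing (6) gives $T^*\ge1/(25(1-\lambda))\ge R/25>4$. Hence
$$\log T^*\gtrsim\log R+\sqrt{n_a\log R}.$$
This uses a single mode, so it also settles the i.i.d. case.

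Now let $k=\min\{\lfloor(C-1)/3\rfloor,\lfloor n_a/2\rfloor\}$, and suppose that $k\ge1$. Take the processes of Theorem 3(b) with $n\ge T$. They satisfy $T_V\le28k^3\le4n_a^3$. By Corollary 1 and the covariance inequality, one of them satisfies
$$cM^{2p}\,T/n\le\mathrm{Var}\,\hat L(\boldsymbol 0)\le M^{2p}(1+2T_Z)/n.$$
Padding the regressor to order $n_a$ can only increase $T_Z$. Thus $T^*\gtrsim(R/5)^k$. Since $T^*>4$ and $\min\{C,n_a\}\le3k+3$, the two lower bounds together give (7). ∎
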